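\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\tr}{^{\mathsf{T}}}
\newcommand{\Ts}{\Theta_\star}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\Lt}[1]{\|#1\|_{L^2}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Var}{\mathrm{Var}}

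\title{Learning Linear-Convex Regulators \\ in Quasi-Polynomial Time with $\sqrt{T}$ Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a quasi-polynomial time algorithm that learns to control an unknown linear system under an arbitrary Lipschitz convex cost. Its regret is $\tO(\sqrt T)$ against the best of all causal policies, linear or not, when that policy faces noise larger by a factor $1+\eta$. For norm costs this is a $(1+\eta)$-approximation of the true optimum. The running time is $\exp(\mathrm{polylog}/\eta)$, and under the randomized Exponential Time Hypothesis it must be exponential in a power of $1/\eta$.
\end{abstract}

\section{Introduction}

Dynamic programming has described optimal controllers since the 1950s, at a cost that is exponential in the dimension of the state. The learning theory of control inherits this difficulty, since an algorithm that competes with the optimal policy of an unknown system must also be able to do so for a known one.

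The main exception is Linear-Quadratic (LQ) control, where the optimal policy is linear. \citet{AS11} showed that it can be learned with $\tO(\sqrt T)$ regret. \citet{CKM19} obtained this rate in polynomial time by solving optimistic semidefinite programs, and \citet{MTR19} obtained it by certainty equivalence. These algorithms are efficient in high dimension, and they compete with the best of \emph{all} policies.

Many objectives are convex without being quadratic. Fuel consumption, peak deviation, holding and backlog costs, and limits on the actuators are all of this kind. We refer to linear dynamics with a convex cost as \emph{linear-convex} control. Here the optimal policy is nonlinear, and efficient learning algorithms compete only with linear policies \citep{PH20,CCK22}. Even when the dynamics are known, the general methods that approach the optimal cost have running times exponential in the dimension, in the horizon, or in the inverse accuracy.

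In this paper we show that this exponential cost disappears once the competitor is given a slight handicap. For any $\eta\in(0,1]$, our algorithm pays at most $\tO(\sqrt T)$ more than an optimal controller would pay if the noise were multiplied by $1+\eta$. That controller knows the dynamics and has unlimited computing power. The regret is polynomial in the dimension $n$, in the stability parameter $\kappa$ and in $1/\eta$, and the running time is $(nT)^{O(\log(\kappa T)/\eta)}$. When the cost is a norm, the guarantee is a ratio of $1+\eta$ to the optimal cost under the \emph{actual} noise.

The idea is to average the competitor over its surplus noise. By linearity the average is a valid policy for the smaller noise, and by convexity it costs no more. It also gains two properties. First, it is close to a polynomial of logarithmic degree in the past noise, so that planning becomes a convex program of quasi-polynomial size. Second, its Markov version mixes in polynomial time. This makes the optimal cost concave in the system matrices up to a second-order error, so that an optimistic model can be found among a few corners of the confidence set.

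We complement this in three ways. The planning method extends to every bounded, centered noise distribution. For $\ell_p$ costs with $2<p<\infty$, a degree that is independent of both the dimension and the horizon suffices. Finally, under a standard complexity assumption the handicap cannot be removed, and for general noise our exponent $1/\eta$ is the right one.

\subsection{Related work}

Our algorithm follows the outline of \citet{CKM19}: a warm-up of about $\sqrt T$ rounds, followed by optimism implemented through convex programs. Searching the corners of an $\ell_1$ confidence set is due to \citet{DHK08}, and \citet{CCK22} used this device for convex costs and linear policies. \citet{HJA26} apply optimistic semidefinite programs to constrained LQ control. \citet{KKLOS20} obtain $\sqrt T$ regret against general policies in episodic control, given an oracle for optimistic planning.

With known dynamics, our problem is a convex multistage stochastic program. The bounds for scenario trees and nested stochastic approximation are exponential in the horizon \citep{SN05,LZ21}. Those for cutting-plane methods are exponential in the dimension \citep{Lan22,Lec26}, and that of \citet{ZJ25} is exponential in the inverse squared accuracy per round. These methods require no handicap. Optimizing over polynomial or other nonlinear functions of the noise is an established technique \citep{SB09,BK11,BIP11}. To our knowledge, it was not known that a logarithmic degree is enough.

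Handicapping the competitor is known as resource augmentation \citep{ST85}. Smoothing a function with noise and then truncating its expansion is standard in learning theory, where \citet{CKKMS24} also compete with a perturbed optimum. In Banach space theory it goes back to \citet{Pis82}. Our mixing argument uses the contraction step from the analysis of the proximal sampler by \citet{CCSW22}.

\section{Preliminaries}

\paragraph{Notation.}
We write $\norm{\cdot}$ for the Euclidean and operator norms, $\norm{\cdot}_F$ for the Frobenius norm, and $\Lt{X}=(\E\norm{X}^2)^{1/2}$ for a random vector $X$. The running times of our algorithms count arithmetic and basic linear-algebra operations, random samples, and oracle calls.

\subsection{Problem Setting and Background}

\paragraph{Linear-convex control.}
In round $t$ the learner sees a state $x_t\in\R^d$ and chooses an action $u_t$ from a set $\U\subseteq\R^k$. Let $z_t=(x_t,u_t)\in\R^n$, where $n=d+k$. The learner pays $c(z_t)$, and the state evolves as
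\[
 x_1=0,\qquad x_{t+1}=A_\star x_t+B_\star u_t+w_t=\Ts z_t+w_t ,
\]
where the $w_t\sim\mathcal N(0,I)$ are independent.

A \emph{policy} is a sequence $u=(u_1,u_2,\dots)$ in which $u_t$ is a measurable function of $w_1,\dots,w_{t-1}$. It is \emph{admissible} if its values lie in $\U$. Its \emph{trajectory} under a model $\Theta=(A\;B)$ at \emph{noise level} $\lambda$ is given by $x_{t+1}=\Theta z_t+\lambda w_t$. The optimal cost of $h$ rounds from $x_1=x$ is
\[
 J^\lambda_h(x;\Theta)=\inf_{u\text{ admissible}}\ \E\sum_{t=1}^h c(z_t).
\]
Every feedback rule induces such a policy, and so does a randomized rule once its seed is fixed. The infimum therefore covers all causal controllers.

\paragraph{Problem definition.}
The learner does not know $\Ts$. Given $T\ge2$ and $\eta\in(0,1]$, its regret is
\[
 R_T=\sum_{t=1}^T c(z_t)-J_T^{1+\eta}(0;\Ts).
\]

\paragraph{Our assumptions.}
There is a known $\kappa\ge1$ such that:
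\begin{enumerate}[label=(\roman*),nosep]
\item $c$ is convex and $1$-Lipschitz, $c(0)=0$, and its values and subgradients are available;
\item $\U$ is closed and convex, contains the unit ball, lies in the ball of radius $\kappa$, and the projection $\Pi_\U$ is available;
\item $\sum_{j\ge0}\norm{A_\star^j}\le\kappa$ and $\norm{B_\star}\le\kappa$.
\end{enumerate}
Assumption (iii) plays the role of the known stabilizing policy $K_0$ in \citet{CKM19}. Given $K_0$, one writes the action as $K_0x_t+u_t$, and $\U$ then restricts the correction $u_t$. Corollary~\ref{cor:norm} treats unrestricted actions.

\subsection{Polynomial Formulation}

A \emph{degree-$D$ policy} is one in which each $u_t$ is a polynomial of degree at most $D$ in the coordinates of $w_1,\dots,w_{t-1}$. Since such a policy may leave $\U$, we add a penalty. Using the trajectory from $x$ at noise level $1$, define
\begin{equation}\label{eq:prog}
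 F_h(u;x,\Theta)=\E\sum_{t=1}^h\Big(c(z_t)+6\kappa^2\,\dist(u_t,\U)\Big),
 \qquad
 \Phi_h(x;\Theta)=\inf_{u\text{ of degree }D}F_h(u;x,\Theta),
\end{equation}
and $\Phi_0=0$. The trajectory is affine in the coefficients of $u$, so this is a convex program.

We use the following facts about functions of a standard Gaussian vector $w$ \citep[see][Chapter 11]{OD14}. Let $P_j$ be the orthogonal projection onto the span of the Hermite polynomials of degree $j$. For $\theta\in[0,1]$ and an independent copy $w'$ of $w$, the Ornstein--Uhlenbeck operator
\[
 (S_\theta f)(w)=\E_{w'}f\big(\theta w+\sqrt{1-\theta^2}\,w'\big)
 \qquad\text{satisfies}\qquad S_\theta=\sum_{j\ge0}\theta^jP_j .
\]
The Poincar\'e inequality states that $\Var f\le\E\norm{\nabla f}^2$. Hypercontractivity states that $\norm{f}_{L^4}\le3^{D/2}\Lt{f}$ for a polynomial $f$ of degree $D$. By H\"older's inequality, it implies $\Lt{f}\le3^D\,\E|f|$.

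\subsection{Stability}

\begin{definition}[regular model]
A model $\Theta=(A\;B)$ is \emph{regular} if $\sum_{j\ge0}\norm{A^j}\le2\kappa$ and $\norm{B}\le2\kappa$.
\end{definition}

Throughout, we let
\[
 \omega=\max_{t\le T}\norm{w_t},\qquad \omega_0=\sqrt d+\sqrt{6\log T},\qquad Z=5\kappa^3+4\kappa\omega,\qquad r=5\kappa^3+4\kappa\omega_0 .
\]
The next lemma is proved in Appendix~\ref{app:prelim}.

\begin{lemma}\label{lem:stab}
Every $\Theta$ with $\norm{\Theta-\Ts}\le1/(2\kappa)$ is regular. For a regular model:
\begin{enumerate}[label=(\roman*),nosep]
\item adding $v$ to the initial state, or to one noise term, changes $\sum_tc(z_t)$ by at most $2\kappa\norm v$, and adding $v$ to one action changes it by at most $5\kappa^2\norm v$;
\item a trajectory from $0$ with actions in $\U$ and noise level at most $2$ satisfies, for $t\le T$, $\norm{z_t}\le5\kappa^3+4\kappa\max_{s<t}\norm{w_s}\le Z$.
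\end{enumerate}
Moreover, $\Pr(\omega>\omega_0)\le T^{-2}$, $\E(\omega-\omega_0)_+^2\le2T^{-2}$, and $\Lt{Z}\le2r$.
\end{lemma}

\section{Algorithm for Learning in Linear-Convex Systems}

Algorithm~\ref{alg:main} starts with a warm-up of random actions. It then proceeds in epochs of about $\sqrt T$ rounds, each of which has three steps.

\begin{algorithm}[ht]
\caption{Optimistic polynomial planning}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{input}: $T$, $\eta$, $\kappa$.
\STATE \textbf{initialize}: $H=\lceil\sqrt T\rceil$, $D=\lceil3\eta^{-1}\log(11\kappa^3H)\rceil$, and
\[
 \rho=4\kappa n^2\sqrt{\log(rT)},\qquad \tau=36\kappa^6/\eta,\qquad b=120\sqrt k\,\rho\, r\tau .
\]
Let $T_0$ be the least integer with $T_0\ge bH$ and $T_0\equiv T \pmod H$.
\STATE \textbf{warm up}: for $t\le\min\{T_0,T\}$, play $u_t$ uniform on $\{\pm1/\sqrt k\}^k$.
\FOR{$s=T_0+1,\ T_0+H+1,\ \dots,\ T-H+1$}
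\STATE \textbf{estimate}: $V_s=I+\sum_{t<s}z_tz_t\tr$ and $\widehat\Theta_s=\big(\sum_{t<s}x_{t+1}z_t\tr\big)V_s^{-1}$.
\STATE \textbf{form corners}: $\calC_s=\{\widehat\Theta_s\pm\rho\,e_ie_j\tr V_s^{-1/2}:\ i\le d,\ j\le n\}$.
\STATE \textbf{choose model}: estimate $\Phi_H(0;\Theta)$ for each $\Theta\in\calC_s$; let $\Theta_s$ have the least estimate.
\FOR{$t=s,\dots,s+H-1$}
\STATE \textbf{plan}: solve program \eqref{eq:prog} with model $\Theta_s$, state $x_t$ and horizon $h=s+H-t$.
\STATE \textbf{play} the projection onto $\U$ of the first action of the solution.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Estimating parameters}

The estimate $\widehat\Theta_s$ is the ridge regression of next states on state-action pairs. We enclose its confidence ellipsoid in a cross-polytope, whose $2dn$ corners form the set $\calC_s$.

\subsection{Choosing an optimistic model}

Optimism calls for the plausible model with the lowest optimal cost, which is a non-convex problem. The algorithm examines only the corners. We will show that after the warm-up this loses $\tO(1/\sqrt T)$ per round.

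\subsection{Planning and acting}

In each round the algorithm computes a polynomial policy for the rest of the epoch, using the solver of Lemma~\ref{lem:solver}. The first action of this policy is a constant vector, and it is the only one played. Thus the polynomials are evaluated only on simulated noise, and the true noise never has to be recovered.

\section{Overview of Analysis}\label{sec:analysis}

Our main result is the following.

\begin{theorem}\label{thm:main}
Under Assumptions (i)--(iii), for every $T\ge2$ and $\eta\in(0,1]$, Algorithm~\ref{alg:main} satisfies
\[
 \E[R_T]=O\bigg(\frac{\kappa^{13}n^{7/2}}{\eta}\sqrt{T\log^3(n\kappa T)}\bigg).
\]
Its total running time is $(nT)^{O(\log(\kappa T)/\eta)}$.
\end{theorem}

\begin{remark}
The handicap does not remove the need to explore. If $d=1$, $A_\star=0$ and $c(x,u)=x$, then $J^\lambda_T$ does not depend on $\lambda$. The problem is then a stochastic linear bandit, for which $\Omega(\sqrt T)$ regret is unavoidable \citep{RT10}. We have not tried to optimize the powers of $n$ and $\kappa$.
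\end{remark}

For a norm, inflating the noise only rescales the optimal cost. This gives a guarantee with respect to the original problem, proved in Appendix~\ref{app:norm}.

\begin{corollary}\label{cor:norm}
Suppose that Assumption (iii) holds, that actions are unrestricted, and that $c$ is a norm with $\alpha\norm z\le c(z)\le\norm z$ for a known $\alpha>0$. Let $J^\star_T$ be the optimal expected cost over all causal policies, at noise level $1$. Then Algorithm~\ref{alg:main}, run with a suitable ball $\U$, satisfies
\[
 \E\sum_{t=1}^Tc(z_t)\le(1+\eta)J_T^\star+\poly(n,\kappa,\alpha^{-1},\eta^{-1},\log T)\sqrt T
\]
in time $(nT)^{O(\log(n\kappa T/\alpha)/\eta)}$.
\end{corollary}

The rest of this section states the main lemmas and derives Theorem~\ref{thm:main} from them. If $T_0\ge T$, then Lemma~\ref{lem:stab} gives $\E[R_T]\le4rT_0=O(rb\sqrt T)$, which is the bound we are after. We therefore assume $T_0<T$. Then $H^2>bH$, and so $T>T_0\ge b^2$.

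\subsection{Parameter estimation}

Define $V_t$ and $\widehat\Theta_t$ for all $t$ by the formulas in the algorithm. For $T_0<t\le T+1$, let $\calE_t$ be the event that
\[
 \max_{s<t}\norm{w_s}\le\omega_0,\qquad V_{T_0+1}\succeq\frac{T_0}{200k}I,\qquad
 \max_{s\le t}\norm{(\widehat\Theta_s-\Ts)V_s^{1/2}}_F\le\frac\rho n .
\]
These events decrease with $t$, and $\calE_t$ is determined by the history up to the observation of $x_t$. The following lemma is standard; see Appendix~\ref{app:est}.

\begin{lemma}\label{lem:est}
We have $\Pr(\calE_{T+1})\ge1-3T^{-2}$. On $\calE_s$, the matrix $\Ts$ lies in the convex hull of $\calC_s$, and every $\Theta\in\calC_s$ satisfies
\[
 \norm{(\Theta-\Ts)V_s^{1/2}}\le2\rho
 \qquad\text{and}\qquad
 \norm{\Theta-\Ts}^2\le\frac{800k\rho^2}{T_0}=\frac{b^2}{18r^2\tau^2T_0}.
\]
\end{lemma}

\subsection{Policy computation via the polynomial program}

The next lemma is proved in Section~\ref{sec:smooth}. Its first item says that polynomials of logarithmic degree compete with all policies. Its last item is a Bellman inequality, which takes the place of the Riccati equation.

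\begin{lemma}\label{lem:prog}
Let $\Theta$ be regular and $1\le h\le H$. Then:
\begin{enumerate}[label=(\roman*),nosep]
\item $\Phi_h(x;\Theta)\le J_h^{\sqrt{1+\eta}}(x;\Theta)+1$;
\item $\Phi_h(\cdot\,;\Theta)$ is finite and $2\kappa$-Lipschitz;
\item if $u$ has degree $D$ and $z=(x,\Pi_\U u_1)$, then $c(z)+\E\,\Phi_{h-1}(\Theta z+w_1;\Theta)\le F_h(u;x,\Theta)$.
\end{enumerate}
\end{lemma}

The program is solved by stochastic subgradient descent; see Appendix~\ref{app:solver}.

\begin{lemma}\label{lem:solver}
There is a randomized procedure that, given $\Theta$, $x$ and $h\le H$, runs in time $(nT)^{O(D)}$ and returns a degree-$D$ policy $u$ and a number $\widehat\Phi$. If $\Theta$ is regular, then
\[
 \E\,F_h(u;x,\Theta)\le\Phi_h(x;\Theta)+1/T
 \qquad\text{and}\qquad
 \E\,|\widehat\Phi-\Phi_h(x;\Theta)|\le1/T .
\]
\end{lemma}

\subsection{Optimism at the corners}

A concave function on a polytope attains its minimum at a corner. The optimal cost need not be concave in $\Theta$. However, by spending half of the handicap we can make it so up to an error of second order.

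\begin{lemma}\label{lem:opt}
Let $\Ts=\sum_ip_i\Theta_i$ be a finite convex combination with $\norm{\Theta_i-\Ts}\le\epsilon\le1/(4r\tau)$ for all $i$. Then
\[
 \sum_ip_i\,J_H^{\sqrt{1+\eta}}(0;\Theta_i)\le J_H^{1+\eta}(0;\Ts)+9r^3\tau^2\epsilon^2H+4r .
\]
\end{lemma}

The square on $\epsilon$ is essential. The warm-up gives $\epsilon\approx T^{-1/4}$, so an error linear in $\epsilon$ would lead to regret $T^{3/4}$. The lemma assumes no smoothness of $c$. It is proved in Section~\ref{sec:smooth}.

\subsection{Regret analysis}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $J=J_H^{1+\eta}(0;\Ts)$, and note that $|J|\le2rH$. Consider an epoch that starts in round $s$. Let $\E_s$ denote expectation given the history up to the observation of $x_s$, and suppose that $\calE_s$ holds.

By Lemma~\ref{lem:est} and $T_0\ge b^2$, the corners satisfy the hypothesis of Lemma~\ref{lem:opt}, and in particular they are regular. Since $T_0\ge bH$, the error in that lemma is at most $rb/2+4r$. By Lemma~\ref{lem:prog}(i), some corner has $\Phi_H(0;\Theta)\le J+rb/2+4r+1$. Choosing the corner from estimates loses at most $2|\calC_s|/T\le1$ in expectation. Since $\norm{x_s}\le r$, Lemma~\ref{lem:prog}(ii) gives
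\begin{equation}\label{eq:optimism}
 \E_s\,\Phi_H(x_s;\Theta_s)\le J+rb/2+4r+2+2\kappa r\le J+rb .
\end{equation}

Now take a round $t$ of the epoch, and let $h=s+H-t$. The true next state differs from $\Theta_sz_t+w_t$ by at most $2\rho\norm{V_s^{-1/2}z_t}$. Lemmas~\ref{lem:prog} and~\ref{lem:solver} therefore yield
\[
 \E_s\big[c(z_t)+\Phi_{h-1}(x_{t+1};\Theta_s)-\Phi_h(x_t;\Theta_s)\big]\le\frac1T+4\kappa\rho\,\E_s\norm{V_s^{-1/2}z_t}.
\]
Summing over the epoch and using \eqref{eq:optimism}, we get
\begin{equation}\label{eq:epoch}
 \E_s\sum_{t=s}^{s+H-1}c(z_t)\le J+rb+1+4\kappa\rho\,\E_s\sum_{t=s}^{s+H-1}\norm{V_s^{-1/2}z_t}.
\end{equation}

Let $W$ be the sum of the terms $\norm{V_s^{-1/2}z_t}$ over all epochs. From $r\le19\kappa^3\sqrt{n\log(rT)}$ we get $b\ge200kr^2$. On $\calE_{T+1}$ it follows that $V_s\succeq Hr^2I$, and hence $V_t\preceq2V_s$ and $z_t\tr V_t^{-1}z_t\le1$ throughout each epoch. Recall that $\det V_{t+1}=(1+z_t\tr V_t^{-1}z_t)\det V_t$, and that $a\le2\log(1+a)$ on $[0,1]$. Thus, on $\calE_{T+1}$,
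\[
 W^2\le2T\sum_{t>T_0}z_t\tr V_t^{-1}z_t\le4T\log\det V_{T+1}\le8nT\log(rT).
\]
We always have $W\le TZ$. By the Cauchy--Schwarz inequality, the complement of $\calE_{T+1}$ contributes at most $4r$ to $\E W$. In the same way, the epochs in which $\calE_s$ fails exceed $J$ by at most $7r$ in total expectation.

It remains to bound the benchmark from below. Let $N\le H$ be the number of epochs, and take any admissible policy at noise level $1+\eta$. Given its past, its expected cost in the epoch starting at $s$ is at least $J_H^{1+\eta}(x_s;\Ts)\ge J-2\kappa\norm{x_s}$. Therefore
\[
 J_T^{1+\eta}(0;\Ts)\ge N(J-4\kappa r)-2rT_0 .
\]
The learner pays at most $2rT_0$ in expectation during the warm-up. Together with \eqref{eq:epoch},
\[
 \E[R_T]\le4rT_0+H(rb+1+4\kappa r)+4\kappa\rho\big(\sqrt{8nT\log(rT)}+4r\big)+7r=O(rb\sqrt T).
\]
Substituting the values of $r$ and $b$ gives the stated regret. The running time follows from Lemma~\ref{lem:solver}, since the solver is called at most $T+2dnH$ times.
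\end{proof}

\section{Smoothing the Optimal Policy}\label{sec:smooth}

In this section we prove Lemmas~\ref{lem:prog} and~\ref{lem:opt}. Both rest on applying the Ornstein--Uhlenbeck operator to an entire trajectory, viewed as a function of $w=(w_1,w_2,\dots)$. We fix $\theta=(1+\eta)^{-1/2}$.

\begin{lemma}\label{lem:smooth}
Let $u$ be an admissible policy, with trajectory $z$ under a model $\Theta$ at noise level $\lambda$. Then:
\begin{enumerate}[label=(\roman*),nosep]
\item $S_\theta u$ is admissible, its trajectory at noise level $\theta\lambda$ is $S_\theta z$, and $\E\,c(S_\theta z_t)\le\E\,c(z_t)$;
\item there is a degree-$D$ policy $u'$ with $\Lt{u'_t-S_\theta u_t}\le\kappa\theta^{D}$ for all $t$;
\item $S_\theta u_t$ is a $(\kappa/\sqrt\eta)$-Lipschitz function of $w$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $S_\theta u_t$ depends only on $w_1,\dots,w_{t-1}$, and its values are averages of points of $\U$. Since $S_\theta w_t=\theta w_t$, applying $S_\theta$ to the dynamics gives
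\[
 S_\theta x_{t+1}=\Theta\,S_\theta z_t+\theta\lambda w_t .
\]
By Jensen's inequality $c(S_\theta z_t)\le S_\theta(c(z_t))$, and $S_\theta$ preserves expectations. This proves (i).

For (ii), take $u'_t=\sum_{j\le D}\theta^jP_ju_t$, which is a polynomial in $w_1,\dots,w_{t-1}$. Its squared distance from $S_\theta u_t$ is $\sum_{j>D}\theta^{2j}\Lt{P_ju_t}^2\le\theta^{2D}\kappa^2$.

For (iii), differentiating the Gaussian density shows that the derivative of $S_\theta u_t$ along a unit vector $e$ is
\[
 \frac{\theta}{\sqrt{1-\theta^2}}\ \E_{w'}\Big[\langle e,w'\rangle\,u_t\big(\theta w+\sqrt{1-\theta^2}\,w'\big)\Big].
\]
The prefactor equals $1/\sqrt\eta$, and the expectation has norm at most $\kappa$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:prog}]
By Lemma~\ref{lem:stab}(i), the sum in \eqref{eq:prog} is $11\kappa^2$-Lipschitz in each action. Let $u$ be admissible, with expected cost $C$ at noise level $1/\theta$. Lemma~\ref{lem:smooth} gives $F_h(S_\theta u;x,\Theta)\le C$, and then $F_h(u';x,\Theta)\le C+11\kappa^3H\theta^D$. Since $\theta\le e^{-\eta/3}$, our choice of $D$ proves (i).

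For every $u$, the inequality $\dist(u_t,\U)\ge\norm{u_t}-\kappa$ gives
\begin{equation}\label{eq:coercive}
 F_h(u;x,\Theta)-F_h(0;x,\Theta)\ge\sum_{t=1}^h\big(\kappa^2\,\E\norm{u_t}-6\kappa^3\big).
\end{equation}
Hence $\Phi_h$ is finite. It is an infimum of $2\kappa$-Lipschitz functions of $x$, which proves (ii).

For (iii), observe that once $w_1$ is fixed, $(u_2,\dots,u_h)$ is a degree-$D$ policy in the remaining noise. Therefore
\[
 F_h(u;x,\Theta)\ge c(x,u_1)+6\kappa^2\dist(u_1,\U)+\E\,\Phi_{h-1}(Ax+Bu_1+w_1;\Theta).
\]
Replacing $u_1$ by $\Pi_\U u_1$ removes the penalty, and raises the other two terms by at most $(1+4\kappa^2)\,\dist(u_1,\U)$.
\end{proof}

We turn to Lemma~\ref{lem:opt}. An optimal policy may have a very long memory, in which case a small change of the model can have a large cumulative effect on its behavior. The next lemma replaces it by a policy that forgets at rate $1/\tau$. From here on we let $\lambda=\sqrt{1+\eta}$.

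\begin{lemma}\label{lem:mix}
Consider the model $\Ts$, started from $0$. For every admissible policy at noise level $1+\eta$ there is a randomized Markov rule $u_t\sim\pi_t(\cdot\mid x_t)$, with actions in $\U$, whose expected cost at noise level $\lambda$ is no larger and whose trajectory satisfies
\[
 \Lt{\,\E[g(x_t)\mid x_{t+1}]\,}\le(1-1/\tau)\,\Lt{g(x_t)}
 \qquad\text{whenever }\E\,g(x_t)=0 .
\]
\end{lemma}

\begin{proof}
Smooth the policy as in Lemma~\ref{lem:smooth}, and let $z_t=(x_t,u_t)$ now denote the resulting trajectory at noise level $\lambda$. The vector
\[
 y_t=\Ts z_t=\sum_{s\le t}A_\star^{t-s}B_\star u_s+\lambda\sum_{s<t}A_\star^{t-s}w_s
\]
is a Lipschitz function of $w$, with constant at most $\kappa^3/\sqrt\eta+\lambda\kappa\le\ell$, where $\ell=3\kappa^3/\sqrt\eta$. By the Gaussian Poincar\'e inequality, every smooth Lipschitz function $\psi$ satisfies
\begin{equation}\label{eq:poincare}
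 \Var\,\psi(y_t)\le\ell^2\,\E\norm{\nabla\psi(y_t)}^2 .
\end{equation}
Let $\pi_t(\cdot\mid x)$ be the conditional law of $u_t$ given $x_t=x$. By induction on $t$, running $\pi$ gives each $z_t$ the same law as before \citep{DS66}. Both the expected cost and \eqref{eq:poincare} depend only on these laws, so they carry over to $\pi$.

Let $f$ be bounded and measurable, and put $\bar f(y)=\E f(y+\lambda w_t)$. Then $\nabla\bar f(y)=\lambda^{-1}\E[w_tf(y+\lambda w_t)]$, and Bessel's inequality gives $\norm{\nabla\bar f(y)}^2\le\Var f(y+\lambda w_t)$. By the law of total variance and \eqref{eq:poincare},
\[
 \Var f(x_{t+1})\ge\Var\bar f(y_t)+\E\norm{\nabla\bar f(y_t)}^2\ge(1+\ell^{-2})\,\Var\bar f(y_t).
\]
If $g(x_t)$ has mean zero, it follows that
\[
 \E[g(x_t)f(x_{t+1})]=\E[g(x_t)\bar f(y_t)]\le(1+\ell^{-2})^{-1/2}\,\Lt{g(x_t)}\,\Lt{f(x_{t+1})}.
\]
Bounded functions are dense in $L^2$, and $(1+\ell^{-2})^{-1/2}\le1-1/(4\ell^2)=1-1/\tau$. The claim follows by duality.
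\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:opt}]
Take any admissible policy at noise level $1+\eta$, and let $\pi$ be given by Lemma~\ref{lem:mix}. We run the same rule $\pi$ under all the models, at noise level $\lambda$. Unmarked expectations and $L^2$ norms refer to its trajectory under $\Ts$.

Let $[z]$ be the projection of $z$ onto the ball of radius $r$. We first consider the clipped dynamics
\begin{equation}\label{eq:clipped}
 x_{t+1}=\Ts z_t+(\Theta_i-\Ts)[z_t]+\lambda w_t ,
\end{equation}
and denote the corresponding expectation by $\E^i$. Put $\delta=\epsilon r$, so that $4\delta\tau\le1$, and define
\[
 v_t^i=\lambda^{-1}(\Theta_i-\Ts)[z_t],\qquad
 \Lambda_t^i=\exp\big(\langle v_t^i,w_t\rangle-\tfrac12\norm{v_t^i}^2\big).
\]
Then $\Lambda^i_t$ is the likelihood ratio of one transition of \eqref{eq:clipped} with respect to one under $\Ts$. Since $\norm{v_t^i}\le\delta\le1$,
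\begin{align}
 \E\big[(\Lambda_t^i-1)^2\mid z_t\big]&=e^{\norm{v_t^i}^2}-1\le4\delta^2,\label{eq:first}\\
 \E\big[(\Lambda_t^i-1-\langle v_t^i,w_t\rangle)^2\mid z_t\big]&=e^{\norm{v_t^i}^2}-1-\norm{v_t^i}^2\le\delta^4.\label{eq:second}
\end{align}
Let $1+q_t^i$, a function of $x_t$, be the density of the law of $x_t$ under \eqref{eq:clipped} with respect to its law under $\Ts$. Both chains use the kernel $\pi_t$, so this is also the density of the law of $z_t$. We have $q_1^i=0$, $\E q_t^i=0$, and $1+q_{t+1}^i=\E[(1+q_t^i)\Lambda_t^i\mid x_{t+1}]$. Equivalently,
\begin{equation}\label{eq:rec}
 q_{t+1}^i=\E[q_t^i\mid x_{t+1}]+\E\big[(\Lambda_t^i-1)+q_t^i(\Lambda_t^i-1)\bigm|x_{t+1}\big].
\end{equation}
Lemma~\ref{lem:mix} and \eqref{eq:first} give
\[
 \Lt{q_{t+1}^i}\le(1-1/\tau)\Lt{q_t^i}+2\delta\big(1+\Lt{q_t^i}\big),
\]
and so by induction $\Lt{q_t^i}\le4\delta\tau\le1$.

Now let $\bar q_t=\sum_ip_iq_t^i$. The first-order terms cancel in this average, because $\sum_ip_iv_t^i=0$. Specifically, \eqref{eq:second} gives $\Lt{\sum_ip_i(\Lambda_t^i-1)}\le\delta^2$. Averaging \eqref{eq:rec}, we obtain
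\[
 \Lt{\bar q_{t+1}}\le(1-1/\tau)\Lt{\bar q_t}+\delta^2+8\delta^2\tau,
 \qquad\text{and hence}\qquad \Lt{\bar q_t}\le9\delta^2\tau^2 .
\]
Since $\Lt{c(z_t)}\le\Lt{z_t}\le\kappa+\kappa^3+\kappa\sqrt{2d}\le r$, it follows that
\[
 \sum_ip_i\,\E^ic(z_t)-\E\,c(z_t)=\E[\bar q_t\,c(z_t)]\le9r^3\tau^2\epsilon^2 .
\]

To remove the clipping, run $\pi$ under $\Theta_i$ and under \eqref{eq:clipped} with the same noise and the same random seed. The model $\Theta_i$ is regular. If $\omega\le\omega_0$, the first trajectory stays in the ball of radius $r$, so the two coincide. Both are always bounded by $Z$; for the second one this holds because the added drift has norm at most $1$. Their expected costs over $H$ rounds thus differ by at most $2H\,\E[Z\,\mathbb I\{\omega>\omega_0\}]\le4r$. Finally, the expected cost of $\pi$ under $\Theta_i$ is at least $J_H^\lambda(0;\Theta_i)$. Summing over $t\le H$ and taking the infimum over the initial policy proves the lemma.
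\end{proof}

\section{Extensions and Limits}\label{sec:ext}

The results of this section concern known dynamics, and are proved in Appendix~\ref{app:ext}. First, the planning method does not need Gaussian noise.

\begin{theorem}\label{thm:noise}
Suppose that Assumptions (i)--(iii) hold and that $\Ts$ is known. Let the $w_t$ be i.i.d.\ from any distribution that can be sampled, with $\E w_t=0$ and $\norm{w_t}\le\kappa$. For every $\varepsilon\in(0,1]$ there is a controller with $\E[R_T]\le\varepsilon$ and running time $(n\kappa T/\varepsilon)^{O(\log(\kappa T/\varepsilon)/\eta)}$.
\end{theorem}

Second, for $\ell_p$ costs the degree need not grow with the size of the problem.

\begin{theorem}\label{thm:lp}
For every $2<p<\infty$ there is a constant $K_p$ with the following property. Let the noise be Gaussian, let actions be unrestricted, and let $c(z)=\norm{Cz}_p^p$ for an injective matrix $C$. For every model, every horizon and every $D\ge K_p$, the best degree-$D$ policy from $x_1=0$ costs at most
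\[
 1+K_pD^{-a},\qquad\text{where}\quad a=\tfrac2\pi\arccos(1-2/p),
\]
times the optimum over all policies, both at noise level $1$.
\end{theorem}

For quartic costs, for example, degree $O(\eta^{-3/2})$ gives the ratio $1+\eta$. For fixed $\eta$ this is a convex program with polynomially many variables.

Third, the handicap is necessary. The randomized Exponential Time Hypothesis (ETH) asserts that for some $\gamma>0$, no bounded-error algorithm decides 3-SAT on $N$ variables in time $2^{\gamma N}$. In the next theorem an algorithm is a randomized Turing machine, which may read the states to any precision and is charged for the bits it reads.

\begin{theorem}\label{thm:lower}
Assume randomized ETH. Suppose that an algorithm, which may be given $\Ts$, guarantees $\E[R_T]\le\poly(n,\kappa,\eta^{-1})\,T^{0.99}$ under Assumptions (i)--(iii), in time $\exp\big(\eta^{-a}\,\mathrm{polylog}(n\kappa T)\big)$. Then $a\ge1/2$. If the noise is uniform on $\{\pm1\}^d$ instead of Gaussian, then $a\ge1$.
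\end{theorem}

The power of $\eta$ in Theorem~\ref{thm:noise} is therefore optimal. We do not know the right power for Gaussian noise. Nor do we know whether every convex cost admits a polynomial-time algorithm when $\eta$ is fixed.

\appendix

\section{Preliminaries}\label{app:prelim}

\subsection{Cited results}

\begin{theorem}[\citealp{APS11}]\label{thm:selfnorm}
Let $\xi_s$ be standard Gaussian given a past that includes $z_s$, and let $V_t=I+\sum_{s<t}z_sz_s\tr$. With probability at least $1-\delta$, for all $t$,
\[
 \Big\|V_t^{-1/2}\sum_{s<t}\xi_sz_s\Big\|^2\le\log\det V_t+2\log(1/\delta).
\]
\end{theorem}

\begin{theorem}[see \citealp{NJLS09}]\label{thm:sgd}
Let $F$ be convex on a Euclidean ball of radius $R$, with unbiased stochastic subgradients of second moment at most $G^2$. Run $N$ steps of projected stochastic subgradient descent from the center, with step size $R/(G\sqrt N)$. The average iterate has expected suboptimality at most $RG/\sqrt N$.
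\end{theorem}

\begin{theorem}[\citealp{Wei79,Epp89}]\label{thm:lens}
Let $1<p<\infty$, and let $\zeta\in\mathbb C$ satisfy $|p-2|\,|1-\zeta^2|\le p(1-|\zeta|^2)$. Then $S_\zeta=\sum_j\zeta^jP_j$ is a contraction on the complex $L^p$ space of the standard Gaussian measure, in every dimension.
\end{theorem}

\subsection{Proof of Lemma~\ref{lem:stab}}

We have $A^j=A_\star^j+\sum_{i<j}A_\star^{j-1-i}(A-A_\star)A^i$. If $\norm{\Theta-\Ts}\le1/(2\kappa)$, then every partial sum $\sigma$ of $\sum_j\norm{A^j}$ satisfies $\sigma\le\kappa+\sigma/2$. Hence $\Theta$ is regular. Items (i) and (ii) follow from
\[
 x_t=A^{t-1}x_1+\sum_{s<t}A^{t-1-s}(Bu_s+\lambda w_s).
\]
Gaussian concentration gives $\Pr(\norm{w_t}>\sqrt d+v)\le e^{-v^2/2}$. A union bound then gives $\Pr(\omega>\omega_0+v)\le T^{-2}e^{-v^2/2}$ for $v\ge0$. Integrating yields the second-moment bound, and so $\Lt Z\le r+4\kappa\le2r$. \qed

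\section{Proofs of Section~\ref{sec:analysis}}

\subsection{Proof of Corollary~\ref{cor:norm}}\label{app:norm}

We show that the optimal policy rarely takes large actions. Let $J_h$ be the optimal cost of $h$ rounds with unrestricted actions at noise level $1$, and let $\bar J_h(y)=\E J_h(y+w_1)$. Both functions are convex, even and $\kappa$-Lipschitz, so both are minimized at $0$. The Bellman equation then gives $J_h(0)=\bar J_{h-1}(0)$.

Follow the optimal trajectory. Put $h=T-t+1$ and $v_t=J_h(x_t)-J_h(0)$. Then
\[
 v_t=c(z_t)+\bar J_{h-1}(\Ts z_t)-\bar J_{h-1}(0),
 \qquad\text{and so}\qquad c(z_t)\le v_t\le\kappa\norm{x_t}\le\frac\kappa\alpha\,c(z_t).
\]
Since $J_{h-1}\le\bar J_{h-1}\le J_{h-1}+\kappa\sqrt d$, we have
\[
 v_{t+1}\le v_t-c(z_t)+\kappa(\norm{w_t}+\sqrt d)\le(1-\alpha/\kappa)\,v_t+\kappa(\omega+\omega_0).
\]
As $v_1=0$, it follows that $\norm{u_t}\le v_t/\alpha\le\kappa^2(\omega+\omega_0)/\alpha^2$.

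Regard the $u_t$ as functions of the noise, and project them onto the ball of radius $U=2\kappa^2\omega_0/\alpha^2$. Each moves by at most $\kappa^2(\omega-\omega_0)_+/\alpha^2$. By Lemma~\ref{lem:stab}, the expected total cost grows by at most $8\kappa^4/\alpha^2$. Multiplying this policy and the noise by $1+\eta$ multiplies the cost by $1+\eta$. Thus, if $\U$ is the ball of radius $2U$, then
\[
 J_T^{1+\eta}(0;\Ts)\le(1+\eta)J_T^\star+16\kappa^4/\alpha^2 .
\]
Now apply Theorem~\ref{thm:main} with $2U$ in place of $\kappa$. \qed

\subsection{Proof of Lemma~\ref{lem:est}}\label{app:est}

The event $\omega\le\omega_0$ has probability at least $1-T^{-2}$. On it, $\norm{z_t}\le r$ for all $t\le T$, and $\log\det V_{T+1}\le2n\log(rT)$.

\emph{Warm-up.} We use a small-ball argument, as in \citet{CKM19}. Fix a unit vector $v=(v_x,v_u)$ and $2\le t\le T_0$. Given $z_1,\dots,z_{t-1}$, the variable $\langle v,z_t\rangle$ is a constant plus $\xi=\langle v_x,w_{t-1}\rangle+\langle v_u,u_t\rangle$. This $\xi$ is symmetric, with $\E\xi^2\ge1/k$ and $\E\xi^4\le3(\E\xi^2)^2$. By symmetry and the Paley--Zygmund inequality, $\langle v,z_t\rangle^2\ge1/(2k)$ with conditional probability at least $1/24$. By Azuma's inequality,
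\[
 \sum_{t\le T_0}\langle v,z_t\rangle^2\ge\frac{T_0-1}{96k}\ge\frac{T_0}{100k}
\]
except with probability $e^{-(T_0-1)/4608}$. Take a union bound over a net of the sphere of mesh $1/(400kr^2)$ and size at most $(1200kr^2)^n$. Since $T_0\ge b^2\ge10^9kn\log(rT)$, the failure probability is at most $T^{-2}$. When $\omega\le\omega_0$, passing from the net to any unit vector loses at most $T_0/(200k)$.

\emph{Confidence.} We have
\[
 (\widehat\Theta_t-\Ts)V_t^{1/2}=\Big(\sum_{s<t}w_sz_s\tr-\Ts\Big)V_t^{-1/2}.
\]
Apply Theorem~\ref{thm:selfnorm} to each of the $d$ rows with $\delta=1/(dT^2)$, and note that $2\log(dT^2)\le4\log(rT)$. On the resulting event, if $\omega\le\omega_0$, the Frobenius norm is at most
\[
 \sqrt{d(2n+4)\log(rT)}+2\kappa\sqrt d\le\rho/n .
\]
This proves $\Pr(\calE_{T+1})\ge1-3T^{-2}$.

On $\calE_s$, the absolute values of the entries of $(\Ts-\widehat\Theta_s)V_s^{1/2}$ sum to at most $\rho$. This places $\Ts$ in the convex hull of $\calC_s$. The two remaining bounds follow from the triangle inequality and $V_s\succeq T_0I/(200k)$. \qed

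\subsection{Proof of Lemma~\ref{lem:solver}}\label{app:solver}

Parameterize $u$ by its coefficients in the orthonormal Hermite basis. There are at most $M=(dH+1)^D$ basis polynomials of degree at most $D$. Suppose that $\Theta$ is regular. By \eqref{eq:coercive}, any $u$ that does at least as well as the zero policy has $\sum_t\E\norm{u_t}\le6\kappa H$. Hypercontractivity, applied to each coordinate, gives $\Lt{u_t}\le3^D\,\E\norm{u_t}$. It therefore suffices to search the ball of radius $R=6\cdot3^D\kappa H$.

Let $f(u,w)$ be the sum in \eqref{eq:prog} for one sample of $w$. A subgradient is obtained from the oracles by the chain rule. Since $f$ is $11\kappa^2$-Lipschitz in each action, the second moment of this subgradient is at most $G^2=121\kappa^4HM$. By Theorem~\ref{thm:sgd}, $N=\lceil3RGT\rceil^2$ steps give expected suboptimality at most $1/(3T)$.

For the returned policy, $\Lt{f(u,\cdot)-f(0,\cdot)}\le RG$. The function $f(0,\cdot)$ is $2\kappa\sqrt H$-Lipschitz, so its variance is at most $4\kappa^2H$. Thus $f(u,\cdot)$ has standard deviation at most $2RG$. Its average $\widehat\Phi$ over $N$ fresh samples is within $2/(3T)$ of $F_h(u;x,\Theta)$ in expectation. Whether or not $\Theta$ is regular, the running time is $\poly(N,M,n,T)=(nT)^{O(D)}$. \qed

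\section{Proofs of Section~\ref{sec:ext}}\label{app:ext}

\subsection{Proof of Theorem~\ref{thm:noise}}

For each round $t$ draw an independent sample $w_{t,1},\dots,w_{t,m}$, and let $\bar w_t$ be its mean. In the \emph{empirical model}, the noise in round $t$ is $w_{t,i_t}$, where the indices $i_t$ are independent and uniform. Say that a policy has degree $D$ if each $u_t$ is a sum of functions of at most $D$ of the indices $i_1,\dots,i_{t-1}$. Let $\widetilde\Phi_h$ and $\widetilde J_h^\lambda$ be the analogues of $\Phi_h$ and $J_h^\lambda$ for the last $h$ rounds of this model. We omit $\Ts$ from the notation.

\emph{The empirical program.} Put $\theta=1/(1+\eta)$, and let $S_\theta$ average over resampling each index independently with probability $1-\theta$. Then $S_\theta=\sum_j\theta^jP_j$, where $P_j$ is the orthogonal projection onto level $j$ of the Efron--Stein decomposition \citep[Chapter 8]{OD14}. This operator maps $(1+\eta)w_{t,i_t}$ to $w_{t,i_t}+\eta\bar w_t$. The proofs of Lemma~\ref{lem:smooth}(i), (ii) and Lemma~\ref{lem:prog} now apply, with the shift $\eta\bar w_t$ handled by Lemma~\ref{lem:stab}(i). They show that $\widetilde\Phi_h$ is $2\kappa$-Lipschitz and satisfies the Bellman inequality for the empirical noise. For a suitable $D=O(\log(\kappa T/\varepsilon)/\eta)$, they also give
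\begin{equation}\label{eq:emp}
 \widetilde\Phi_T(0)\le\widetilde J_T^{1+\eta}(0)+\frac\varepsilon5+2\kappa\sum_t\norm{\bar w_t}.
\end{equation}
The functions of degree $D$ have an orthonormal product basis of size $M\le(mT+1)^D$, whose elements are bounded by $m^{D/2}$. Hence $\Lt f\le\sqrt M\,m^{D/2}\,\E|f|$ for such functions. With this in place of hypercontractivity, the solver of Lemma~\ref{lem:solver} reaches accuracy $\varepsilon/(5T)$ in time $(mn\kappa T/\varepsilon)^{O(D)}$. In each round, our controller solves the empirical program for the remaining rounds from the observed state, and plays the projected first action.

\emph{Sampling error.} For a function $f$ and $\lambda\le2$, define
\[
 e_t(f,\lambda)=\sup_{\norm y\le8\kappa^3}\Big|\frac1m\sum_{i=1}^mf(y+\lambda w_{t,i})-\E f(y+\lambda w_t)\Big| .
\]
In both models, the ball in this definition contains $\Ts z_t$ for every trajectory from $0$ with actions in $\U$. Suppose that $f$ is $2\kappa$-Lipschitz and independent of the sample of round $t$. Then Hoeffding's inequality and a net of the ball give $\E\,e_t(f,\lambda)\le\varepsilon/(5T)$ for some $m=\poly(n\kappa T/\varepsilon)$.

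This applies to $\widetilde\Phi_{T-t}$, which depends only on the samples of later rounds. Summing the Bellman inequalities along the true trajectory, the expected cost of the controller is at most
\[
 \E\,\widetilde\Phi_T(0)+\frac\varepsilon5+\sum_t\E\,e_t(\widetilde\Phi_{T-t},1)\le\E\,\widetilde\Phi_T(0)+\frac{2\varepsilon}5 .
\]
It also applies to $J_{T-t}^{1+\eta}$. Acting greedily with respect to these functions in the empirical model shows that $\E\,\widetilde J_T^{1+\eta}(0)\le J_T^{1+\eta}(0)+\varepsilon/5$. Finally, $\E\norm{\bar w_t}\le\kappa/\sqrt m$, so for a large enough polynomial $m$ the last term of \eqref{eq:emp} has expectation at most $\varepsilon/5$. Adding these bounds proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:lp}}

The argument is a quantitative form of the holomorphic semigroup method of \citet{Pis82}. Conformal maps associated with the region of Theorem~\ref{thm:lens} were used for related purposes by \citet{EI20}.

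On the unit disk, define $\varphi(\xi)=\tanh(a\operatorname{artanh}\xi)$. If $\zeta=\tanh(x+iy)$, then $1-|\zeta|^2=|1-\zeta^2|\cos2y$. For $\zeta=\varphi(\xi)$ we have $|2y|\le a\pi/2$, so $\cos2y\ge1-2/p$. By Theorem~\ref{thm:lens}, every $S_{\varphi(\xi)}$ is a contraction for the norm
\[
 \mathsf N(z)=\Big(\E\sum_t\norm{Cz_t}_p^p\Big)^{1/p}.
\]

Let $z$ be a trajectory with $\mathsf N(z)<\infty$; in particular $z\in L^2$. Expand $S_{\varphi(\xi)}z=\sum_j\xi^jz^{(j)}$. Since $\varphi(0)=0$ and $\varphi$ has real Taylor coefficients, $z^{(j)}$ is a real linear combination of $P_0z,\dots,P_jz$. Let $\mathsf K$ be the Fej\'er kernel of order $D$, normalized as a probability density on $[-\pi,\pi]$, and set
\[
 \widetilde z=\sum_{j\le D}\Big(1-\frac j{D+1}\Big)z^{(j)}=\lim_{\varrho\uparrow1}\int S_{\varphi(\varrho e^{i\psi})}z\ \mathsf K(\psi)\,d\psi .
\]
Then $\widetilde z$ has degree at most $D$, and $\mathsf N(\widetilde z)\le\mathsf N(z)$. The linear map $z\mapsto\widetilde z$ preserves causality. It sends $w_t$ to $\sigma w_t$, where $\sigma=\int\varphi(e^{i\psi})\,\mathsf K(\psi)\,d\psi$ is real. If $\sigma>0$, then $\widetilde z/\sigma$ is the trajectory of a degree-$D$ policy at noise level $1$, and its cost is at most $\sigma^{-p}\,\mathsf N(z)^p$.

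To estimate $\sigma$, write $1-\varphi(\xi)=2q/(1+q)$ with $q=\big(\frac{1-\xi}{1+\xi}\big)^a$. Since $\operatorname{Re}q\ge0$,
\[
 |1-\varphi(e^{i\psi})|\le2\min\{1,|\tan(\psi/2)|^a\}\le2|\psi|^a .
\]
As $\mathsf K(\psi)=O(\min\{D,1/(D\psi^2)\})$ and $a<1$, we get $|1-\sigma|=O_p(D^{-a})$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We encode the sum-check protocol of \citet{LFKN92} in a convex cost, in a way that survives inflation of the noise. Interactive proofs were used to show hardness of stochastic optimization by \citet{CFLS97}.

\paragraph{A game with few coin reads.}
Consider CNF formulas with $N$ variables, at most three literals per clause, and at most three occurrences per variable. By the sparsification lemma \citep{IPZ01} and the usual splitting of variables, randomized ETH rules out deciding their satisfiability in time $2^{o(N)}$. Let $\beta=\lceil\log_2(12N)\rceil$. A formula is unsatisfiable if and only if its number of solutions is divisible by each of the first $N+1$ primes above $2^\beta$. It is therefore enough to decide divisibility by one prime $q=\poly(N)$.

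In the sum-check protocol over $\mathbb F_q$, the prover sends $N$ polynomials of degree at most three, and each is answered by $\beta$ public coins. The verifier then evaluates the arithmetized formula clause by clause, rereading at most $3\beta$ coins per clause. If $q$ divides the number of solutions, some prover is always accepted. Otherwise every prover is rejected with probability at least $1-3N/2^\beta\ge3/4$.

The verifier stores $O(1)$ field elements and makes $L=O(N\log N)$ coin reads, in a fixed order. We may thus describe it by a state set $\mathcal S$ and a move set $\mathcal A$ of size $\poly(N)$, maps $\delta_l:\mathcal S\times\mathcal A\times\{\pm1\}\to\mathcal S$, and indices $j(l)\le l$. In step $l$ the prover moves, a fair coin $\chi_l$ is tossed, and the state is updated by $\delta_l$ using the coin $\chi_{j(l)}$. The final state accepts or rejects.

\paragraph{A convex version of the game.}
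Let $\xi_1,\dots,\xi_L$ be independent scalar noise coordinates, and let $\chi_l=\operatorname{sign}\xi_l$. A player chooses $f_l\in\R^{\mathcal S\times\mathcal A}$ before seeing $\xi_l$, and chooses $g_1,\dots,g_L\in\R^{\mathcal S\times\mathcal A\times\{\pm1\}}$ at the end. Let $\mathcal P$ be the set on which all of these are probability vectors. We use the following linear functions of them:
\begin{itemize}[nosep]
\item $f'_l$ is the marginal of $f_l$ on $\mathcal S$, and $g'_l$ is the marginal of $g_l$ on $\mathcal S\times\mathcal A$;
\item $m_l$ is the mean of the last coordinate under $g_l$;
\item $\nu_{l+1}$ is the image of $g_l$ under $\delta_l$.
\end{itemize}
Let $\nu_1$ be the point mass at the initial state. For a parameter $\Gamma\ge1$, the player pays
\[
 \Psi(f,g,\xi)=\nu_{L+1}(\text{reject})+\sum_{l=1}^L\Big(\norm{f'_l-\nu_l}_1+\norm{g'_l-f_l}_1+|m_l-\Gamma\xi_{j(l)}|\Big)+3\,\dist_{\ell_1}\big((f,g),\mathcal P\big).
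\]
This function is jointly convex, $\poly(N)$-Lipschitz, and computable in polynomial time. Put $\Psi_0=L(\Gamma\,\E|\xi_1|-1)$.

Suppose that $q$ does not divide the number of solutions. We claim that every player has $\E\Psi\ge\Psi_0+3/4$. Apart from the last term, $\Psi$ is $3$-Lipschitz in $(f,g)$ for the $\ell_1$ norm. We may therefore replace each vector by a nearest probability vector, which preserves causality and does not increase $\Psi$. Consider the prover who draws its $l$-th move from $f_l$, conditioned on the current state (arbitrarily if that state has no mass). Let $\mu_l$ be the law of the verifier's state given $f$ and $\xi$. The mass that $g_l$ places on the wrong value of the coin is $(1-\chi_{j(l)}m_l)/2$. Hence
\[
 \norm{\mu_{l+1}-\nu_{l+1}}_1\le\norm{\mu_l-\nu_l}_1+\norm{\nu_l-f'_l}_1+\norm{f_l-g'_l}_1+(1-\chi_{j(l)}m_l).
\]
Also $|m_l-\Gamma\xi_{j(l)}|\ge(\Gamma|\xi_{j(l)}|-1)+(1-\chi_{j(l)}m_l)$. Together these give
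\[
 \Psi\ge\mu_{L+1}(\text{reject})+\sum_l(\Gamma|\xi_{j(l)}|-1),
\]
and the claim follows by taking expectations.

Suppose instead that $q$ divides the number of solutions, and multiply the noise by $1+\eta$. A player who encodes the accepting run by point masses pays $\sum_l\big|\Gamma(1+\eta)|\xi_{j(l)}|-1\big|$. The expectation of this is at most
\[
 \Psi_0+L\Gamma\eta+2L\,\E(1-\Gamma|\xi_1|)_+ .
\]
For $\pm1$ noise, take $\Gamma=1$ and $\eta=1/(8L)$. For Gaussian noise we have $\E(1-\Gamma|\xi_1|)_+\le1/(2\Gamma)$, and we take $\Gamma=8L$ and $\eta=1/(64L^2)$. In both cases the bound is at most $\Psi_0+1/4$.

\paragraph{Embedding in a linear system.}
We start a new copy of the game in every round, and store the copies in a delay line. Let $M$ be a scale, and write the state as $(x^0,x^1,\dots,x^{L+1})$, with $x^0\in\R$ and $x^i\in\R^{1+k}$ for $i\ge1$. The dynamics are
\[
 x^0_{t+1}=w_t^0,\qquad x^1_{t+1}=(Mx_t^0,\,u_t)+w_t^1,\qquad x^{i+1}_{t+1}=x_t^i+w_t^{i+1}\quad(1\le i\le L).
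\]
Each action has $L+1$ blocks, and $\U$ is the ball of radius $M\sqrt k$. In copy $t$, we set $\xi_l=w^0_{t+l}$, read $f_l$ from block $l$ of $u_{t+l}/M$, and read $g$ from block $L+1$ of $u_{t+L+1}/M$. Different copies use disjoint blocks, and the order of play is that of the game.

The vector $x_{t+L+2}/M$ contains the triple $(f,g,\xi)$ of copy $t$, up to an error of expected norm $\poly(N)/M$. Let $c$ be $\Psi$ applied to these coordinates. (Subtracting the constant $c(0)$ does not affect the regret.) For a large enough $M=\poly(N)$, the cost is $1$-Lipschitz, and the error changes its expectation by at most $0.01$ at either noise level. The matrix $A_\star$ is nilpotent, and Assumptions (i)--(iii) hold with $n,\kappa=\poly(N)$.

Take $T=\poly(N)$ large enough that the assumed regret and the first $L+2$ rounds together change the average cost by at most $0.04$. The expected average cost of the algorithm is then at most $\Psi_0+0.3$ in the divisible case, and at least $\Psi_0+0.7$ otherwise. Its variance is $\poly(N)$, so $\poly(N)$ simulations tell the two cases apart.

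We have $1/\eta=O(N\log N)$ for $\pm1$ noise, and $1/\eta=O(N^2\log^2N)$ for Gaussian noise. If $a<1$ in the first case, or $a<1/2$ in the second, the whole procedure takes time $2^{o(N)}$. This contradicts randomized ETH. \qed

\end{document}
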